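# Stationary discrete lot-sizing with two capacitated modules is PSPACE-hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider single-item discrete multi-module capacitated lot-sizing without backlogging, where demand is constant, setup and linear holding costs are time invariant, and all data, including any finite horizon, are written in binary. With one module, the optimal long-run average cost has a closed form. With two modules, we prove that it is PSPACE-hard to compute exactly the optimal average cost, the optimal finite-horizon cost, or a minimizing decision in the average-cost optimality equation. The threshold versions of the two cost problems are PSPACE-complete under polynomial-time Turing reductions. The average-cost problem remains hard when modules may be partially utilized.

**Keywords:** Multi-module capacitated lot-sizing; Constant demand; Long-run average cost; PSPACE-completeness; Continued fractions

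## 1. Introduction

Lot-sizing models balance the cost of setting up production against the cost of carrying stock. In the discrete multi-module model of Kulkarni and Bansal [14], each of $n$ machines either runs at full capacity or stays idle in every period. In this paper, we study the case without backlogging in which nothing changes over time. We call it *stationary discrete multi-module capacitated lot-sizing* and denote it by S-DLS-MC.

The data are a positive integer demand $d$, positive integer capacities $C^1<\dots<C^n$ with $\sum_jC^j\ge d$, rational setup costs $q^j\ge0$, and a rational unit holding cost $h\ge0$. Linear production costs can be absorbed into the $q^j$. With $s_0=0$, the problem over $T$ periods is

$$
\begin{aligned}
Z_T=\text{Minimize }&\sum_{t=1}^T\Big(hs_t+\sum_{j=1}^n q^jy_t^j\Big)&&&&\text{(1a)}\\
\text{s.t. }&s_t=s_{t-1}+x_t-d,&&t=1,\dots,T,&&\text{(1b)}\\
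&x_t=\textstyle\sum_j C^jy_t^j,&&t=1,\dots,T,&&\text{(1c)}\\
&y_t\in\{0,1\}^n,\ s_t\ge0,&&t=1,\dots,T.&&\text{(1d)}
\end{aligned}
$$

All numbers are encoded in binary. We consider three versions of the problem:

**FH** (finite horizon): Given $T$, compute $Z_T$.

**AC** (average cost): Compute $g^*=\lim_{T\to\infty}Z_T/T$.

**DEC** (decision in one period): Given an inventory level, find a decision that attains the minimum in the average-cost optimality equation, equation (3) below.

### 1.1. Applications of S-DLS-MC

Problem AC is the economic order quantity problem of a plant with several machines of fixed sizes. Our hard instances describe an ordinary situation. A small machine is free to run but cannot cover the demand. A large machine has a setup cost and is started whenever stock would otherwise run out. The planner only decides when to leave the small machine idle. Such an instance consists of four numbers: two capacities, the demand, and one setup cost.

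### 1.2. Contributions of this paper

For two modules, the algorithm of [14] takes $O(T^3)$ time, even with time-varying data. With stationary data one would hope for a formula, or at least an efficiently computable ordering rule. Both exist for one module (Theorem 1). We show that the picture changes completely at two modules:

(a) FH and AC are PSPACE-hard, and their threshold versions are PSPACE-complete, under polynomial-time Turing reductions (Theorem 3).

(b) DEC is PSPACE-hard under a many-one reduction (Theorem 4).

(c) AC remains PSPACE-hard without the all-or-nothing assumption (Corollary 1).

These results concern exact optimization and rely on binary encoding.

The proof stores a quantified formula in the continued fraction of $C^2/(d-C^1)$. Each partial quotient creates a time scale, and the marginal costs of idle periods at that scale form a sorted list. Passing to the next scale merges shifted copies of the list. Merging computes minima and maxima, which evaluate the quantifiers.

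**Organization of this paper.** Section 2 reviews related work, and Section 3 gives the upper bounds. Section 4 proves that an auxiliary selection problem is hard. Section 5 embeds that problem in S-DLS-MC with two modules. Section 6 concludes.

## 2. Literature review

**Lot-sizing with time-varying data.** Van Vyve [24] gave polynomial algorithms for one module. Kulkarni and Bansal solved the $n$-module problem in $O(T^{n+1})$ time [14], and its version with partial utilization in $O(T^{2n+3})$ time [13]. Recent algorithms for few capacities or breakpoints [16,21] are likewise polynomial in $T$, rather than in $\log T$. The NP-hardness proofs in [1,2,4,7] use time-varying data or an unbounded number of supply modes. Heeger and Hermelin [10] proved that a closely related scheduling problem is W[1]-hard in the number of distinct job sizes.

**Lot-sizing with stationary data.** Uncapacitated problems with constant parameters admit explicit solutions or algorithms logarithmic in the horizon [8,12]. Brauner et al. [5] developed a complexity framework for compactly encoded scheduling problems, and Grigoriev et al. [9] studied cyclic lot-sizing with several products. To our knowledge, the complexity of S-DLS-MC was not known for any fixed $n\ge2$.

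**Hardness of succinct problems.** PSPACE-hardness is known for periodic optimization [18], restless bandits [20], and bounded one-counter automata [6]. There, the number of variables, projects, or control states grows with the input. As in [6], we start from a subset-sum game. Manders and Adleman [15] showed that a problem specified by three integers can be NP-complete. Nguyen and Pak [17] stored hard instances in continued fractions, an idea that we also use. The analysis of sums of fractional parts through continued-fraction digits goes back to Ostrowski [19], and Lemma 4 is an identity of that classical kind.

## 3. Exact algorithms for S-DLS-MC

**Lemma 1.** *Problem (1) has an optimal solution with $s_t<C^n$ for all $t$.*

**Proof.** Choose an optimal solution minimizing $\sum_ts_t$. Suppose that $\max_ts_t\ge C^n$, and let $t$ be the first period attaining this maximum. Then $x_t>d$. If $t=T$, cancel one run in period $T$. Otherwise $x_{t+1}\le d$, so some module runs in period $t$ but not in $t+1$, and we postpone that run by one period. Either change is feasible, does not increase the cost, and decreases $\sum_ts_t$, a contradiction. □

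The *inventory graph* has vertices $0,\dots,C^n-1$. For each $y\in\{0,1\}^n$, it has an arc from $s$ to $s'=s+\sum_jC^jy^j-d$ whenever $s'$ is a vertex. This arc costs $\sum_jq^jy^j+hs'$, which is at most $\Omega=\sum_jq^j+hC^n$.

By Lemma 1, $Z_T$ is the cost of a cheapest walk with $T$ arcs from vertex $0$. Decomposing walks into cycles and a path shows that $g^*$ is the minimum mean cost of a cycle reachable from $0$, and that

$$|Z_T-Tg^*|\le 2C^n\Omega. \tag{2}$$

When the graph is strongly connected, as in all our hard instances, the optimality equation

$$g^*+w(s)=\min_{\text{arcs }(s,s')}\{\operatorname{cost}(s,s')+w(s')\} \tag{3}$$

has a solution $w$. For example, subtract $g^*$ from all arc costs and take distances to a vertex on a minimum mean cycle. In DEC, we accept a minimizing arc for any solution $w$.

We use the fact that a sum $\sum_{j<R}(ja\bmod P)$ can be computed in polynomial time, since it reduces to counting lattice points in a triangle [3].

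**Theorem 1.** *For $n=1$, FH and AC are solvable in polynomial time, and*

$$g^*=\frac{q^1d}{C^1}+\frac h2\big(C^1-\gcd(C^1,d)\big).$$

*For every $n$, deciding whether $Z_T$, or $g^*$, is at most a given rational is in PSPACE.*

**Proof.** For $n=1$, Lemma 1 gives $s_t=(-td)\bmod C^1$ and $\lceil Td/C^1\rceil$ runs. This yields both $Z_T$ and $g^*$.

In general, guess a walk, or a path followed by a cycle, one arc at a time. Store only the current vertex, the start of the cycle, the length, and the cost. The claim follows from NPSPACE = PSPACE [22]. □

## 4. A lexicographic selection problem

A *scheme* consists of positive integers $\gamma_0<\dots<\gamma_K$ and $\sigma_0,\dots,\sigma_K$, with $\sigma_0\ge2$. Put $\Gamma_k=\sum_{j\le k}\sigma_j\gamma_j$.

A vector of *level* $k$ is an integer vector $\mathbf p=(p_k,\dots,p_0)$, and its *weight* is $\gamma\cdot\mathbf p=\sum_j\gamma_jp_j$. We write $\succeq$ for the lexicographic order. The vector is *admissible* if

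$$(p_j,\dots,p_0)\succeq(-1,0,\dots,0)\qquad\text{for all }j\le k.$$

A *chain* is a finite, possibly empty, sequence of admissible vectors satisfying

$$\mathbf p^{i+1}\succeq\mathbf p^i+(\sigma_k,\dots,\sigma_0).$$

Its weight is the sum of the weights of its vectors. In Section 5, each vector will represent an idle period of the small module.

### 4.1. Dynamic programming recursion for chains

We define lists $X^k=(X^k_r)_{r\ge0}$, starting with $X^0_r=\sigma_0\gamma_0r$. For $k\ge1$, put

$$\delta_0=0,\qquad \delta_m=m\gamma_k-\gamma_{k-1}\quad(m\ge1).$$

Let $Y^k_0\le Y^k_1\le\cdots$ be the entries $X^{k-1}_r+\delta_m$, for $r,m\ge0$, sorted with multiplicity. The entries with a given $m$ form *column* $m$. Set

$$X^k_r=Y^k_r+\sigma_k\gamma_kr. \tag{4}$$

Each list $X^k$ is strictly increasing. Since $0\le Y^k_r\le X^{k-1}_r$, we also have

$$\sigma_k\gamma_kr\le X^k_r\le\Gamma_kr. \tag{5}$$

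**Lemma 2.** *Let $J\ge-1$ be an integer. Among level-$k$ chains with $R\ge1$ vectors whose first vector is $\succeq(J,0,\dots,0)$, the minimum weight is $\sum_{r<R}(X^k_r+J\gamma_k)$. Every minimizer starts with $(J,0,\dots,0)$.*

**Proof.** The case $k=0$ is immediate. For $k\ge1$, write the leading coordinates as

$$p^i_k=J+\sigma_ki+m_i,\qquad 0\le m_0\le\dots\le m_{R-1}.$$

Take the $R_m$ vectors with $m_i=m$ and delete their leading coordinates. The result is a chain of level $k-1$. Its first vector is $\succeq\mathbf0$ if $m=0$, and $\succeq(-1,0,\dots,0)$ otherwise.

Conversely, any family of such chains can be assembled into a permitted chain of level $k$. Admissibility holds because a leading coordinate can equal $-1$ only when $i=m_i=0$, and the rest of that vector is $\succeq\mathbf0$.

By induction, the minimum weight is therefore

$$J\gamma_kR+\sigma_k\gamma_k\binom R2+\min_{\sum_mR_m=R}\ \sum_m\sum_{r<R_m}(X^{k-1}_r+\delta_m). \tag{6}$$

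The columns are increasing, so the last term is $\sum_{r<R}Y^k_r$. The first entry of column $0$ is the unique smallest entry. Hence every minimizer has $R_0\ge1$, and induction identifies its first vector. □

### 4.2. Complexity of evaluating one entry

Two additional levels can perform exponentially many comparisons at once.

**Lemma 3.** *Consider a scheme with last level $k$ and list $X=X^k$. Let $\tau\ge0$ and $1\le\Delta\le L$ be integers. Put $U=\tau+(L+1)\Gamma_k$ and $D=4U(L+1)$, and append the levels*

$$(\gamma_{k+1},\sigma_{k+1})=(2U,\,2L+2),\qquad(\gamma_{k+2},\sigma_{k+2})=(D\Delta+2U+\tau,\,1).$$

*Let $\pi(c)=\sum_{0\le c'<c}(\lfloor c'/\Delta\rfloor+1)$. Then, for $\Delta\le c\le L$,*

$$
\begin{aligned}
Y^{k+2}_{\pi(c)}&=Dc+\min\{X_c,\ X_{c-\Delta}+\tau\},\\
Y^{k+2}_{\pi(c)+1}&=Dc+\max\{X_c,\ X_{c-\Delta}+\tau\}.
\end{aligned}
$$

**Proof.** By (5), $X_r+\tau<U$ for $r\le L$. At level $k+1$, all entries outside column $0$ are at least $2U-\gamma_k\ge U$. Thus $X^{k+1}_r=X_r+Dr$ for $r\le L$, while $X^{k+1}_r\ge Dr$ for all $r$.

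At level $k+2$, group the entries by $c=r+m\Delta$. Group $c$ has $\lfloor c/\Delta\rfloor+1$ entries, each at least $Dc$. For $c\le L$, these entries are

$$Dc+X_{c-m\Delta}+m\tau+2U\max\{m-1,0\},$$

which are smaller than $Dc+U+3UL<D(c+1)$. Hence group $c$ starts at position $\pi(c)$ of the sorted list. Its entries with $m\le1$ are below $Dc+U$, and all its other entries are at least $Dc+2U$. □

*Quantified Subset Sum* asks whether

$$\mathsf Q_1z_1\cdots\mathsf Q_Iz_I:\quad\sum_ia_iz_i=B$$

is true. Here $z_i\in\{0,1\}$, $\mathsf Q_i\in\{\exists,\forall\}$, and $a_i,B$ are positive integers. This problem is PSPACE-complete [23]. Indeed, one can apply the textbook reduction from 3-SAT to Subset Sum to a quantified formula, and quantify the auxiliary items last and existentially.

**Theorem 2.** *From a Quantified Subset Sum instance, one can compute in polynomial time a scheme and positive integers $c,\theta$ such that $X^K_c>\theta$ if the instance is true, and $X^K_c<\theta$ if it is false.*

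**Proof.** Let $M=1+2(B+\sum_ia_i)\prod_ia_i$. Define

$$W_I(z)=-\Big(\big(\textstyle\sum_ia_iz_i-B\big)\bmod M\Big).$$

Obtain $W_{j-1}$ from $W_j$ by maximizing over $z_j$ if $\mathsf Q_j=\exists$, and by minimizing otherwise. Then $W_0=0$ for a true instance and $W_0\le-1$ for a false one.

Set $\Delta_1=a_1+2M$ and $\Delta_{i+1}=2t_i\Delta_i$, where $1\le t_i<M$ solves $2t_ia_i\equiv a_{i+1}\pmod M$. Such a $t_i$ exists because $M$ is coprime to every $2a_i$. We have $\Delta_i\equiv a_i\pmod M$ and $\Delta_1+\sum_{i<j}\Delta_i\le\Delta_j$.

For $j=I,\dots,1$, we construct a scheme whose last list $X$ satisfies

$$X_{c(z)}=f(z)+W_j(z),\qquad c(z)=\phi+\omega\Big(\nu\Delta_j+\sum_{i\le j}\Delta_iz_i\Big), \tag{7}$$

for all $z\in\{0,1\}^j$. Here $f$ is an explicitly known affine function with nonnegative integer coefficients. The parameters $\omega,\nu,\phi$ are integers with $\omega,\nu\ge1$ and $0\le\phi<\omega\Delta_1$.

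*Initialization.* Put $H=\Delta_I$, $(\gamma_0,\sigma_0)=(1,HM)$, and $(\gamma_1,\sigma_1)=(M,1)$. The entries of $Y^1$ are $HMr$ and $M(Hr+m)-1$, for $r\ge0$ and $m\ge1$. Exactly $r_0=H\binom M2+M$ of them are at most $HM(M-1)$. These are followed by $M$ copies of $Mv-1$ for each integer $v$ with $H(M-1)<v\le HM$. Thus

$$Y^1_{r_0+\xi}=HM(M-1)+M-1+\xi-(\xi\bmod M),\qquad0\le\xi<HM.$$

Take $\xi=M-B+\sum_i\Delta_iz_i$, which is smaller than $M+2H\le HM$. By (4), this gives (7) for $j=I$, with $\omega=1$, $\nu=\binom M2$, and $\phi=2M-B$.

*Elimination of $z_j$.* Apply Lemma 3 with $\Delta=\omega\Delta_j$, with $\tau$ the coefficient of $z_j$ in $f$, and with $L=\max_zc(z)$. For $z\in\{0,1\}^{j-1}$, the two numbers compared at $c(z,1)$ are

$$f(z,1)+W_j(z,1)\qquad\text{and}\qquad f(z,1)+W_j(z,0).$$

Let $\varepsilon=1$ if $\mathsf Q_j=\exists$, and $\varepsilon=0$ otherwise. At position $c'(z)=\pi(c(z,1))+\varepsilon$, the new last list has the value

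$$f(z,1)+Dc(z,1)+\gamma_{k+2}c'(z)+W_{j-1}(z).$$

Now $c(z,1)=(\nu+1)\Delta+t(z)$, where $0\le t(z)=\phi+\omega\sum_{i<j}\Delta_iz_i<\Delta$. Hence

$$c'(z)=\Delta\binom{\nu+2}2+(\nu+2)t(z)+\varepsilon,$$

which is affine in $z$. For $j\ge2$, this restores (7) with

$$\omega'=(\nu+2)\omega,\qquad\nu'=(\nu+1)t_{j-1},\qquad\phi'=(\nu+2)\phi+\varepsilon<\omega'\Delta_1.$$

For $j=1$, it gives known positive integers $c$ and $f_0$ with $X^K_c=f_0+W_0$. Finally, double every $\gamma_k$, which doubles all lists, and take $\theta=2f_0-1$.

*Size.* Since $\nu'+1\le(\nu+1)\Delta_j/\Delta_{j-1}$, we always have $\nu\le M^2\Delta_I$. Each $\omega$ is a product of at most $I$ factors $\nu+2$. All positions used are therefore bounded by a number $\bar L\ge2$ of polynomial bit length. Each elimination multiplies the maximum of $\Gamma_k$ and the coefficients of $f$ by at most a fixed power of $\bar L$. So all numbers have polynomial bit length. □

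## 5. Complexity of S-DLS-MC with two modules

### 5.1. Instance generation

Fix a scheme and an integer $\lambda$. The *net weight* of a level-$K$ chain is $\sum_i(\gamma\cdot\mathbf p^i-\lambda)$. By Lemma 2 with $J=-1$, the minimum net weight is

$$V(\lambda)=-\sum_{r\ge0}\max\{\lambda+\gamma_K-X^K_r,\,0\}. \tag{8}$$

We construct an instance whose optimal average cost determines $V(\lambda)$.

Put $A=2+|\lambda|+\Gamma_K$ and $N=A^\kappa\prod_k\gamma_k$, where $\kappa$ is a sufficiently large absolute integer constant. In this section, $O(x)$ denotes a quantity of absolute value at most $A^{\kappa_0}x$, for an absolute constant $\kappa_0$ independent of $\kappa$. Thus $K$, $\lambda$, $\gamma_k$, and $\sigma_k$ are $O(1)$, and the choice of $\kappa$ makes every $O(1/N)$ term as small as needed.

Let $\hat\sigma_0=\sigma_0-1$ and $\hat\sigma_k=\sigma_k$ for $k\ge1$. Set $N_k=N\hat\sigma_k/\gamma_k$. For $0\le k\le K$, define

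$$
\begin{aligned}
Q_{k+1}&=N_kQ_k-Q_{k-1},& Q_{-1}&=0,& Q_0&=1,\\
\rho_{k-1}&=N_k\rho_k-\rho_{k+1},& \rho_{K+1}&=0,& \rho_K&=1.
\end{aligned}
$$

The determinant $Q_{k+1}\rho_k-Q_k\rho_{k+1}$ does not depend on $k$. Call it $P$, so that $P=\rho_{-1}=Q_{K+1}$. The recurrences give

$$Q_{k+1}\ge(N_k-1)Q_k,\qquad \rho_{k-1}\ge(N_k-1)\rho_k,\qquad N_k-2\le\frac{P}{Q_k\rho_k}\le N_k. \tag{9}$$

The vectors $e_k=(Q_k,\rho_k)$ satisfy $e_{k+1}=N_ke_k-e_{k-1}$, with $e_{-1}=(0,P)$ and $e_0=(1,\rho_0)$. Any two consecutive ones therefore form a basis of the lattice

$$\mathcal L=\{(j,j')\in\mathbb Z^2: j'\equiv j\rho_0\pmod P\}.$$

Since $(Q_K,1)\in\mathcal L$, the numbers $\rho_0$ and $P$ are coprime.

Our instance is

$$d=\sum_{k=0}^K\sigma_k\rho_k,\qquad C^1=d-\rho_0,\qquad C^2=P,\qquad h=1,\qquad q^1=0,\qquad q^2=q,$$

with $q$ specified in (12) below. Note that $0<C^1<d<C^2$.

Write $u(p)=p\rho_0\bmod P$ and $\bar u=(P-1)/2$. Represent the inventory level $P-1-u(p)$ by the *index* $p\in\mathbb Z$, which is determined modulo $P$. In the inventory graph, $y^1$ determines $y^2$, so each vertex has two outgoing arcs:

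- Running module 1 leads from $p$ to $p+1$.
- Leaving it idle leads from $p$ to $p+S$, where $S=\sum_k\sigma_kQ_k=O(P/N)$. This holds because $S\rho_0\equiv d\pmod P$. We call such an arc a *jump*.

The arcs of the first kind make the graph strongly connected. Define

$$g_0=\bar u+\frac{q\rho_0}P,\qquad\psi(p)=\frac{qC^1}P+\sum_{j=1}^{S-1}\big(u(p+j)-\bar u\big).$$

On every arc, $Py^2=s'-s+d-C^1y^1$. Consequently, a walk with $\ell$ arcs from index $p$ to index $p'$ costs

$$g_0\ell+\sum_{\text{jumps from }v}\psi(v)+\Big[\frac qP\big(u(p)-u(p')\big)+\sum_{j=p+1}^{p'}\big(\bar u-u(j)\big)\Big]. \tag{10}$$

The bracket depends only on the endpoints and vanishes for a closed walk.

### 5.2. Cost of an idle period

For $0\le k\le K$, let

$$F_k(v)=\sum_{j=0}^{Q_k-1}\big(u(v-j)-u(-j)\big).$$

Call an integer $v$ *$k$-special* if $u(v)<\rho_k$.

**Lemma 4.** *If $v^*$ is the largest $k$-special integer not exceeding $v$, then*

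$$F_k(v)=Q_ku(v^*)+\rho_k(v-v^*)\ge0.$$

*Consecutive $k$-special integers are at least $(N_k-3)Q_k$ apart.*

**Proof.** For each $b\in\mathbb Z$, exactly one point of $be_{k+1}+\mathbb Ze_k$ has its second coordinate in $[0,\rho_k)$. Write it as $(v_b,u(v_b))$. The $v_b$ are exactly the $k$-special integers, with $v_0=0$ and

$$\rho_kv_b-Q_ku(v_b)=bP.$$

Hence $v_b\in[bP/\rho_k,\ bP/\rho_k+Q_k)$. By (9), the $v_b$ increase with $b$ and have the stated spacing.

The increment $F_k(v)-F_k(v-1)=u(v)-u(v-Q_k)$ equals $\rho_k-P$ if $v$ is $k$-special, and $\rho_k$ otherwise. As $F_k(0)=0$, we obtain $F_k(v)=\rho_kv-bP$ for $v_b\le v<v_{b+1}$. This is the claimed formula. □

Split the $S-1$ indices skipped by a jump into $\hat\sigma_k$ blocks of length $Q_k$ for each $k$, shortest first. With $S_k=\sum_{j<k}\hat\sigma_jQ_j$, define

$$\Psi(p)=\sum_{k=0}^K\sum_{i=1}^{\hat\sigma_k}F_k(p+S_k+iQ_k),\qquad E_k=Q_k\bar u-\sum_{j=0}^{Q_k-1}u(-j). \tag{11}$$

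Then $\psi(p)=qC^1/P-\sum_k\hat\sigma_kE_k+\Psi(p)$. Put $\lambda_0=\sum_k\gamma_k(\hat\sigma_k+1)/2$ and choose

$$q=\frac P{C^1}\Big(\sum_k\hat\sigma_kE_k-\frac PN(\lambda+\lambda_0)\Big),\quad\text{so that}\quad\psi(p)=\Psi(p)-\frac PN(\lambda+\lambda_0). \tag{12}$$

The number $E_k$ is the mean of $F_k$ over a period, so $E_k\ge0$. Since $E_0=\bar u$, we have $q>0$. The entire instance can be computed in polynomial time.

For a level-$K$ vector, put $\iota(\mathbf p)=\sum_kp_kQ_k$.

**Lemma 5.**

(a) *If $\mathbf p$ is admissible with entries $O(1)$, then*

$$\Psi(\iota(\mathbf p))=\frac PN\big(\gamma\cdot\mathbf p+\lambda_0+O(1/N)\big).$$

(b) *If $\Psi(p)=O(P/N)$, then $p\equiv\iota(\mathbf p)\pmod P$ for an admissible $\mathbf p$ with entries $O(1)$.*

**Proof.** (a) Fix $k$. By (9), the sum $\sum_{j>k}p_j\rho_j$ is $O(\rho_k/N)$. Unless all its terms vanish, it has the sign of the nonzero $p_j$ with least $j>k$. Let $b=1$ if the sum is negative, and $b=0$ otherwise. Admissibility gives $p_k\ge b-1$.

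The integer $v^*=\sum_{j>k}p_jQ_j+bQ_k$ is $k$-special, with $u(v^*)=\sum_{j>k}p_j\rho_j+b\rho_k$. For $v=\iota(\mathbf p)+S_k+iQ_k$ with $1\le i\le\hat\sigma_k$, we have

$$v-v^*=(p_k-b+i)Q_k+\sum_{j<k}(p_j+\hat\sigma_j)Q_j.$$

This is nonnegative and $O(Q_k)$. By Lemma 4, $v^*$ is the last $k$-special integer up to $v$, and

$$F_k(v)=Q_k\rho_k\big(p_k+i+O(1/N)\big).$$

By (9), $\hat\sigma_kQ_k\rho_k=(P/N)(\gamma_k+O(1/N))$. Summing over $i$ and $k$ proves (a).

(b) Let $v_k$ now denote the last $k$-special integer up to $p+S_k+Q_k$, and put $v_{-1}=p$. All terms of $\Psi(p)$ are nonnegative, so Lemma 4 and (9) give

$$0\le p+S_k+Q_k-v_k\le\Psi(p)/\rho_k=O(Q_k). \tag{13}$$

In particular, $p-v_k=O(Q_k)$. For $0\le k\le K$, write

$$\big(v_{k-1}-v_k,\ u(v_{k-1})-u(v_k)\big)=\alpha_ke_k+\beta_ke_{k-1}$$

with integers $\alpha_k,\beta_k$. The first coordinate on the left is $O(Q_k)$, and the second has absolute value below $\rho_{k-1}$. Cramer's rule gives $\alpha_k=O(Q_k\rho_{k-1}/P)=O(1)$.

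The second coordinates satisfy

$$u(v_k)+\alpha_k\rho_k+\beta_k\rho_{k-1}\in[0,\rho_{k-1}).$$

Here $u(v_k)+\alpha_k\rho_k$ has absolute value below $\rho_{k-1}$, and it is negative exactly when $\alpha_k<0$. Thus $\beta_k=1$ if $\alpha_k<0$, and $\beta_k=0$ otherwise.

The first coordinates and (13) give

$$\alpha_kQ_k=p-v_k+O(Q_{k-1})\ge-Q_k-O(Q_{k-1}),$$

so $\alpha_k\ge-1$.

Since $\rho_K=1$, the integer $v_K$ is a multiple of $P$. Telescoping gives $p\equiv\iota(\mathbf p)\pmod P$, where $p_k=\alpha_k+\beta_{k+1}$ and $\beta_{K+1}=0$.

It remains to check admissibility. We have $p_k\ge-1$, with equality only if $\alpha_k=-1$. If $\alpha_k=-1$, then $p_{k-1}\ge0$, with equality only if $\alpha_{k-1}=-1$. Repeating this argument shows that $\alpha_k=-1$ implies $(p_{k-1},\dots,p_0)\succeq\mathbf0$. □

Call an admissible level-$K$ vector *cheap* if $\gamma\cdot\mathbf p\le\lambda$. Its entries are at least $-1$, so they are all $O(1)$. A jump is cheap if it starts at an index congruent to $\iota(\mathbf p)$ for a cheap $\mathbf p$. Lemma 5, equation (12), and the integrality of weights give

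$$\frac NP\psi=\gamma\cdot\mathbf p-\lambda+O(1/N)\ \text{ for a cheap jump},\qquad\frac NP\psi\ge\frac12\ \text{ for any other jump}. \tag{14}$$

We record two further facts.

(i) Cheap jumps start and end within $O(P/N)$ of a multiple of $P$. By (9), $\iota$ is strictly increasing in the lexicographic order on vectors with entries $O(1)$. Since $S=\iota(\sigma_K,\dots,\sigma_0)$, the sequences of cheap jumps that a walk can make near one multiple of $P$ are exactly the chains of cheap vectors.

(ii) A chain of cheap vectors has $O(1)$ members, because its leading coordinates strictly increase. Deleting a vector that is not cheap from any chain leaves a chain of smaller net weight. In particular, $V(\lambda)=O(1)$ is attained by cheap vectors.

### 5.3. Optimal cost and complexity

**Lemma 6.** *The constructed instance satisfies $|N(g^*-g_0)-V(\lambda)|\le1/4$.*

**Proof.** Take a chain of minimum net weight, with $R$ vectors. By (i) and (ii), some closed walk advances by $P$ and makes exactly these jumps. It has $P-R(S-1)=P(1+O(1/N))$ arcs. By (10) and (14), its mean cost is $g_0+(V(\lambda)+O(1/N))/N$. This proves the upper bound on $g^*$.

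For the lower bound, put $\zeta=(V(\lambda)-1/4)/N$. A closed walk that advances by $\eta P$ and makes $R$ jumps has $\ell=\eta P-R(S-1)$ arcs. By (10), its cost minus $(g_0+\zeta)\ell$ equals

$$\sum_{\text{jumps}}\big(\psi+\zeta(S-1)\big)-\zeta\eta P.$$

As $\zeta(S-1)=O(P/N^2)$, jumps that are not cheap contribute positively. Read cyclically, the cheap jumps form $\eta$ chains, each contributing at least $(P/N)(V(\lambda)-O(1/N))$. The displayed expression is therefore at least $(\eta P/N)(1/4-O(1/N))>0$. Hence $g^*\ge g_0+\zeta$. □

**Theorem 3.** *For $n=2$ and binary-encoded data, AC and FH are PSPACE-hard, even when $C^1<d<C^2$, $q^1=0$, and $h=1$. Deciding whether $g^*$, or $Z_T$, is at most a given rational is PSPACE-complete. Both statements refer to polynomial-time Turing reductions.*

**Proof.** Take the scheme and the integers $c,\theta$ from Theorem 2, and let $\lambda=\theta-\gamma_K$. By Lemma 6, solving AC on two instances and rounding gives the integers $V(\lambda)$ and $V(\lambda+1)$. By (8),

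$$V(\lambda)-V(\lambda+1)=\big|\{r:X^K_r\le\theta\}\big|.$$

This number is at most $c$ exactly when $X^K_c>\theta$, that is, when the quantified formula is true.

For FH, choose $T=\lceil16NP\Omega\rceil$ in each instance. By (2), $Z_T/T$ is within $1/(8N)$ of $g^*$, so the same rounding works.

Both $Z_T$ and $g^*$ are rationals of polynomial bit length, the latter being the mean of a cycle with at most $P$ arcs. Binary search therefore recovers them from polynomially many threshold queries. Membership in PSPACE follows from Theorem 1. □

**Remark 1.** Unless the polynomial hierarchy collapses, neither threshold problem is in NP. Under the same assumption, no mixed-integer linear program with optimal value $g^*$, or $Z_T$, can be constructed in polynomial time.

**Remark 2.** FH remains hard for every fixed $n\ge2$, with or without backlogging. Additional modules with setup cost above $T\Omega$, and backlogging with unit cost above $T\Omega$, are never used.

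**Remark 3.** Binary encoding is essential. For two modules, Karp's minimum mean cycle algorithm [11] solves AC in time polynomial in the capacity $C^2$, and the algorithm of [14] solves FH in time polynomial in $T$.

### 5.4. Optimal decisions and partial utilization

An optimal policy might be easy to apply even if its cost is hard to evaluate. The next theorem rules this out for the policies defined by (3).

**Theorem 4.** *For $n=2$ and binary-encoded data, DEC is PSPACE-hard. More precisely, from a Quantified Subset Sum formula one can construct in polynomial time an instance and an inventory level with the following property. For every solution of (3), the minimizing arc at this level is unique, and it leaves module 1 idle exactly when the formula is true.*

**Proof.** Take the scheme and $c,\theta$ from Theorem 2. Denote its last level by $K-1$ and its last list by $X$. Append a level with

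$$\sigma_K=2,\qquad\gamma_K=(J+1)\gamma_{K-1}-\theta,$$

where $J$ is the least integer for which $\gamma_K>\theta+(c+1)\Gamma_{K-1}$. With $\delta_1=\gamma_K-\gamma_{K-1}$, put

$$\lambda=\delta_1+(2c+1)\gamma_K,\qquad\mathbf p^\circ=(0,J,0,\dots,0).$$

We use the instance of Section 5.1 and the inventory level with index $\iota(\mathbf p^\circ)$. Note that $J=O(1)$.

First consider chains whose vectors are all $\succeq\mathbf p^\circ$. The decomposition (6) applies with leading coordinate starting at $0$, and with $\delta_0$ replaced by $J\gamma_{K-1}=\delta_1+\theta$. Columns $0$ and $1$ then consist of the entries $\delta_1+\theta+X_r$ and $\delta_1+X_r$, respectively. All other entries are at least $\delta_1+\gamma_K>\delta_1+X_c$.

Let $\tilde Y$ be the sorted list of these entries. The least net weight of such a chain with $R$ vectors is

$$\sum_{r<R}(\tilde Y_r+2\gamma_Kr-\lambda).$$

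The summands are negative for $r\le c$ and positive for $r>c$. Thus every chain of minimum net weight selects $c+1$ smallest entries.

- If $X_c<\theta$, it selects none from column $0$, so it does not start at $\mathbf p^\circ$.
- If $X_c>\theta$, it selects at least one from column $0$, since only $c$ entries of the other columns lie below $\delta_1+X_c$. By Lemma 2 at level $K-1$, it then starts at $\mathbf p^\circ$.

Now fix any solution of (3). Starting from $\iota(\mathbf p^\circ)$, follow any minimizing arcs until the index first reaches a value $p'\ge P/4$. Then $p'<P/2$. Summing (3) shows that this walk minimizes cost minus $g^*$ times length among walks with these endpoints. By (10), this objective is a constant plus

$$\sum_{\text{jumps}}\big(\psi+(g^*-g_0)(S-1)\big).$$

Lemma 6 gives $(g^*-g_0)(S-1)=O(P/N^2)$. By (14), replacing a jump that is not cheap by $S$ ordinary arcs would improve the walk. So all its jumps are cheap. By (14), (i), (ii), and integrality, they form a chain of minimum net weight among those considered above. Its first arc is therefore a jump exactly when $X_c>\theta$. □

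Finally, we consider partial utilization, as in [13].

**Corollary 1.** *For $n=2$ and binary-encoded data, AC remains PSPACE-hard under polynomial-time Turing reductions when (1c) is replaced by $0\le x_t\le C^1y^1_t+C^2y^2_t$.*

**Proof.** Take an instance from Section 5.1, with optimal average cost $g^*\le\Omega$ in the discrete model. Add $\Lambda C^j$ to each setup cost $q^j$, where $\Lambda=(P+1)\Omega$. We show that the new instance, with partial utilization, has optimal average cost $\Lambda d+g^*$.

Let $\chi_t=C^1y^1_t+C^2y^2_t-x_t$ be the unused capacity. A plan now costs

$$\Lambda(dT+s_T)+\sum_t(\Lambda\chi_t+qy^2_t+s_t).$$

The optimal discrete plans of Lemma 1 give the upper bound.

For the lower bound, we may assume that $x$ is integral, since fixing $y$ leaves a network flow problem. Let $w$ solve (3) for the original instance. Strong connectivity implies that its values differ by at most $P\Omega$. Extend it to all nonnegative integers by $w(s+P)=w(s)-q$. We claim that

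$$\Lambda\chi_t+qy^2_t+s_t+w(s_t)-w(s_{t-1})\ge g^*.$$

If $\chi_t=0$, this follows from (3) applied to the residues of $s_{t-1}$ and $s_t$ modulo $P$. If $\chi_t\ge1$, then $s_t\le s_{t-1}+Py^2_t$ shows that the left side is at least $\Lambda-P\Omega\ge g^*$. Summing over $t$ bounds the cost from below by $T(\Lambda d+g^*)-P\Omega$. □

## 6. Conclusion

We determined the number of modules at which stationary discrete lot-sizing with binary-encoded data becomes intractable. One module admits a formula. With two, it is PSPACE-hard to compute the exact optimal cost or a minimizing decision in the optimality equation. Unless P = PSPACE, the dynamic program of [14] therefore cannot be replaced by an algorithm polynomial in $\log T$ and the length of the remaining data, even when all those data are stationary.

Our instances depend on exponentially small relative cost differences, so the proofs do not address approximation. We also leave open whether the two cost threshold problems are PSPACE-complete under many-one reductions.

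## References

[1] A. Akbalik, C. Rapine, The single item uncapacitated lot-sizing problem with time-dependent batch sizes: NP-hard and polynomial cases, Eur. J. Oper. Res. 229 (2013) 353–363.

[2] A. Akbalik, C. Rapine, Lot sizing problem with multi-mode replenishment and batch delivery, Omega 81 (2018) 123–133.

[3] A.I. Barvinok, A polynomial time algorithm for counting integral points in polyhedra when the dimension is fixed, Math. Oper. Res. 19 (1994) 769–779.

[4] G.R. Bitran, H.H. Yanasse, Computational complexity of the capacitated lot size problem, Manag. Sci. 28 (1982) 1174–1186.

[5] N. Brauner, Y. Crama, A. Grigoriev, J. van de Klundert, A framework for the complexity of high-multiplicity scheduling problems, J. Comb. Optim. 9 (2005) 313–323.

[6] J. Fearnley, M. Jurdziński, Reachability in two-clock timed automata is PSPACE-complete, Inf. Comput. 243 (2015) 26–36.

[7] M. Florian, J.K. Lenstra, A.H.G. Rinnooy Kan, Deterministic production planning: algorithms and complexity, Manag. Sci. 26 (1980) 669–679.

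[8] I. Ganas, S. Papachristos, The single-product lot-sizing problem with constant parameters and backlogging: exact results, a new solution, and all parameter stability regions, Oper. Res. 53 (2005) 170–176.

[9] A. Grigoriev, V.J. Kreuzen, T. Oosterwijk, Cyclic lot-sizing problems with sequencing costs, J. Sched. 24 (2021) 123–135.

[10] K. Heeger, D. Hermelin, Minimizing the weighted number of tardy jobs is W[1]-hard, arXiv:2401.01740, 2024.

[11] R.M. Karp, A characterization of the minimum cycle mean in a digraph, Discrete Math. 23 (1978) 309–311.

[12] A. Kovalev, C.T. Ng, A discrete EOQ problem is solvable in O(log n) time, Eur. J. Oper. Res. 189 (2008) 914–919.

[13] K. Kulkarni, M. Bansal, Multi-module capacitated lot-sizing problem, and its generalizations with two-echelons and piecewise concave production costs, Technical Report, Optimization Online, 2019.

[14] K. Kulkarni, M. Bansal, Discrete multi-module capacitated lot-sizing problems with multiple items, Oper. Res. Lett. 50 (2022) 168–175.

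[15] K.L. Manders, L. Adleman, NP-complete decision problems for binary quadratics, J. Comput. Syst. Sci. 16 (1978) 168–184.

[16] E.-M. Mehiri, N. Absi, E. Suzanne, Grid theory and polynomiality in dynamic lot-sizing, arXiv:2610.03559, 2026.

[17] D. Nguyen, I. Pak, Short Presburger arithmetic is hard, in: Proc. 58th IEEE Symposium on Foundations of Computer Science, 2017, pp. 37–48.

[18] J.B. Orlin, The complexity of dynamic languages and dynamic optimization problems, in: Proc. 13th ACM Symposium on Theory of Computing, 1981, pp. 218–227.

[19] A. Ostrowski, Bemerkungen zur Theorie der Diophantischen Approximationen, Abh. Math. Semin. Univ. Hamb. 1 (1922) 77–98.

[20] C.H. Papadimitriou, J.N. Tsitsiklis, The complexity of optimal queuing network control, Math. Oper. Res. 24 (1999) 293–305.

[21] K. Papadopoulos, Monge matrix searching for lot sizing with piecewise-concave production costs, arXiv:2610.03277, 2026.

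[22] W.J. Savitch, Relationships between nondeterministic and deterministic tape complexities, J. Comput. Syst. Sci. 4 (1970) 177–192.

[23] S. Travers, The complexity of membership problems for circuits over sets of integers, Theor. Comput. Sci. 369 (2006) 211–229.

[24] M. van Vyve, Algorithms for single-item lot-sizing problems with constant batch size, Math. Oper. Res. 32 (2007) 594–613.
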